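# Proving Positive Expected Compatibility Based on a Single Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

A test for falsifying causal statements is only useful if true statements tend to pass it. For their compatibility score, Jahn and Janzing (2026) support this requirement by showing that the true bivariate effects of a random linear model have positive expected score. We give a simpler proof of their theorem. The covariances and the two residuals compared by the score all satisfy the same linear recursion, so their second moments can be ordered by one induction. The argument needs neither Wright's path tracing rules nor an analysis of how several paths overlap. It applies whenever the expected score is defined, with no further moment assumptions.

## 1. Introduction

Claims about causal effects often cannot be checked by experiment, but they can still be checked against each other. For complete lists of linear bivariate statements, Jahn and Janzing (2026) do so with a *compatibility score*: the confounding in the bivariate models minus the confounding in the multivariate model that they induce. Their main theorem (Theorem 2.9 there) says that true statements have positive expected score when the causal coefficients are centered and drawn independently of each other and of the noise covariance. Why should hiding variables increase confounding on average?

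The original proof, which is the only one we know of, answers this question combinatorially. It first expands the confounded part of each covariance by the path tracing rules for correlated errors (Wright, 1934). Multiplying by the contribution of observed back-door paths then gives a sum over three source vertices and four paths. Finally, each summand is shown to contain a coefficient that occurs once and is independent of all other factors, so that its expectation vanishes.

In this paper, we compare the two amounts of confounding directly. Both are squares of quantities that obey the same recursion as the covariance matrix. Taking second moments gives a recursion with non-negative weights, and such a recursion preserves inequalities. The noise correlations enter through an additive term that is the same on both sides of each comparison, so we never have to expand it.

The tools are standard. Removing the last edge of a path is the usual inductive step behind the trek rule; see Sullivant (2008, Proposition 2.3) for independent errors. To handle heavy tails, we use the classical decomposition of a centered distribution into centered two-point distributions, known from the Skorokhod embedding; see Pinelis (2009) for its use in transferring inequalities. The definitions, the theorem and the idea of obtaining strict positivity from the pair $(2,3)$ are due to Jahn and Janzing. Our contribution is the comparison argument.

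## 2. Expected Compatibility of True Causal Statements

### 2.1. Linear Structural Equation Models

We work with a linear structural equation model (SEM)

$$\mathbf X=\Gamma\mathbf X+\mathbf N,$$

where $\Gamma\in\mathbb R^{n\times n}$ is strictly lower-triangular and $\mathbf N$ is centered Gaussian with covariance matrix $\Sigma_{\mathbf N}$, not necessarily diagonal. The matrix of total causal effects and the covariance matrix of $\mathbf X$ are

$$A=(I-\Gamma)^{-1},\qquad \Sigma=A\Sigma_{\mathbf N}A^\top .$$

Throughout, $\operatorname{Cov}$ refers to the noise in a fixed model, whereas $\mathbb E$ and $\operatorname{Var}$ refer to a random draw of $(\Gamma,\Sigma_{\mathbf N})$.

### 2.2. Confounding Measures and Compatibility

A directed path $P:k\leadsto i$ is a sequence $k=t_0<\dots<t_\ell=i$ with $\ell\ge0$. Its weight is $\Gamma^P=\Gamma_{t_1t_0}\cdots\Gamma_{t_\ell t_{\ell-1}}$, which equals $1$ for $\ell=0$. For all $1\le i,j\le n$, set

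$$T_{ij}=\sum_k\Sigma_{kk}\sum_{\substack{P_1:k\leadsto i,\;P_2:k\leadsto j\\ \text{sharing only the vertex }k}}\Gamma^{P_1}\Gamma^{P_2},$$

and define the *bivariate* and *multivariate residuals*

$$R_{ij}=\Sigma_{ij}-A_{ji}\Sigma_{ii},\qquad M_{ij}=\Sigma_{ij}-T_{ij}.$$

For $i<j$, their squares are the two amounts of confounding in Definitions 2.5 and 2.6 of Jahn and Janzing (2026).

**Definition 2.1** (compatibility score). The score of the true statements $A$ is

$$\operatorname{comp}(\Sigma,A)=\sum_{i<j}\left(R_{ij}^2-M_{ij}^2\right).$$

Although the score only involves entries above the diagonal, we also keep the others. Since $T$ is symmetric with $T_{ii}=\Sigma_{ii}$ and $A$ is unit lower-triangular, they are given by

$$R_{ii}=M_{ii}=0,\qquad\text{and}\qquad R_{ij}=\Sigma_{ij},\quad M_{ij}=M_{ji}\quad\text{for } j<i. \tag{1}$$

### 2.3. A Common Recursion

Above the diagonal, the three matrices are generated by the same rule.

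**Lemma 2.2** (common recursion). *For $i<j$, each of the matrices $U=\Sigma,R,M$ satisfies*

$$U_{ij}=\operatorname{Cov}(X_i,N_j)+\sum_{p<j}\Gamma_{jp}U_{ip}. \tag{2}$$

The lemma follows directly from the definitions, as we verify in Appendix A.

### 2.4. Theoretical Analysis

**Positivity for random causal models:** We use the hypotheses of the original theorem.

**Assumption 2.3.** The distribution of $(\Gamma,\Sigma_{\mathbf N})$ has three properties:

1. (Unbiasedness) Every entry of $\Gamma$ has mean zero.
2. (Independence) The family consisting of $\Sigma_{\mathbf N}$ and the individual entries of $\Gamma$ is independent.
3. (Non-degeneracy) $\Sigma_{\mathbf N}$ is almost surely positive definite, and $\Gamma_{ij}$ has positive variance whenever $i>j$.

**Theorem 2.4** (Jahn and Janzing, 2026). *Let $n\ge3$ and let Assumption 2.3 hold. Whenever the expected score is defined, possibly with an infinite value, we have*

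$$\mathbb E[\operatorname{comp}(\Sigma,A)]>0.$$

The proof establishes the chain

$$\mathbb E[M_{ij}^2]\le\mathbb E[R_{ij}^2]\le\mathbb E[\Sigma_{ij}^2]$$

one entry at a time, using (1) on and below the diagonal and (2) above it. The complete argument is in Appendix A.

**Existence of the expected score:** The original statement takes for granted that the expectation is defined. We mention this condition because Assumption 2.3 does not imply it. For example, let $n=3$, draw the three causal coefficients independently and uniformly from $\{\pm\frac12\}$, and set

$$\Sigma_{\mathbf N}=W\begin{pmatrix}1&0&0\\0&1&1/2\\0&1/2&1\end{pmatrix}$$

for an independent $W>0$ with $\mathbb E[W^2]=\infty$. By (1) and (2), we have $R_{1j}=M_{1j}$ for all $j$, while $M_{23}=W/2$ and $R_{23}=W(\frac12+\Gamma_{21}\Gamma_{31})$. Given $W$, the score is therefore $5W^2/16$ or $-3W^2/16$ with equal probability. Its positive and negative parts both have infinite mean.

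## 3. Discussion

The recursion explains where the additional confounding of a bivariate model comes from. Along row $i$, both residuals evolve by the same rule, and only their starting values differ. The bivariate residual starts from the full covariances between $X_i$ and the earlier variables. The multivariate residual starts from their confounded parts, which by induction are no larger in mean square.

The proof does not use Gaussianity. Moreover, if all moments are finite, it only requires that $\Sigma_{\mathbf N}$ and the *rows* of $\Gamma$ are independent, with centered and uncorrelated entries within each row, together with non-degeneracy. Like the original proof, it concerns the mean of the score before standardization. A high-probability guarantee would need further arguments.

## Impact Statement

This note simplifies the justification of an existing falsification method. It gives no new grounds for accepting causal statements merely because their score is positive.

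## References

Jahn, E. and Janzing, D. Evaluating bivariate causal statements based on mutual compatibility. In *Proceedings of the 43rd International Conference on Machine Learning*, PMLR 306, 2026. arXiv:2606.00278.

Pinelis, I. Optimal two-value zero-mean disintegration of zero-mean random variables. *Electronic Journal of Probability*, 14:663–727, 2009.

Sullivant, S. Algebraic geometry of Gaussian Bayesian networks. *Advances in Applied Mathematics*, 40(4):482–513, 2008. arXiv:0704.0918.

Wright, S. The method of path coefficients. *The Annals of Mathematical Statistics*, 5(3):161–215, 1934.

## A. Proofs

**Lemma 2.2** (common recursion). *For $i<j$, each of the matrices $U=\Sigma,R,M$ satisfies*

$$U_{ij}=\operatorname{Cov}(X_i,N_j)+\sum_{p<j}\Gamma_{jp}U_{ip}.$$

*Proof.* For $U=\Sigma$, take the covariance of $X_i$ with $X_j=N_j+\sum_{p<j}\Gamma_{jp}X_p$. The other two cases follow by subtracting, respectively,

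$$A_{ji}\Sigma_{ii}=\sum_{p<j}\Gamma_{jp}A_{pi}\Sigma_{ii}\qquad\text{and}\qquad T_{ij}=\sum_{p<j}\Gamma_{jp}T_{ip}.$$

The first identity holds because $A=I+\Gamma A$. For the second, group the pairs $(P_1,P_2)$ in $T_{ij}$ by the last edge $p\to j$ of $P_2$, which exists since $k\le i<j$. Deleting this edge is a bijection onto the pairs in $T_{ip}$, because a path ending at $i<j$ cannot contain $j$. $\square$

**Theorem 2.4.** *Let $n\ge3$ and let Assumption 2.3 hold. Whenever the expected score is defined, possibly with an infinite value, we have*

$$\mathbb E[\operatorname{comp}(\Sigma,A)]>0.$$

*Proof.* Suppose first that all moments of $(\Gamma,\Sigma_{\mathbf N})$ are finite. Write $v_{jp}=\operatorname{Var}(\Gamma_{jp})$, and let $m_{ij},r_{ij},s_{ij}$ be the second moments of $M_{ij},R_{ij},\Sigma_{ij}$.

In (2), the terms $\operatorname{Cov}(X_i,N_j)$ and $U_{ip}$ depend only on $\Sigma_{\mathbf N}$ and the first $j-1$ rows of $\Gamma$. The coefficients $\Gamma_{jp}$ are centered and independent of these terms and of each other. Squaring (2) and taking expectations therefore gives, for each of $u=m,r,s$,

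$$u_{ij}=\mathbb E\!\left[\operatorname{Cov}(X_i,N_j)^2\right]+\sum_{p<j}v_{jp}u_{ip}\qquad(i<j). \tag{3}$$

We show $m_{ij}\le r_{ij}\le s_{ij}$ for all $i,j$ by induction, proceeding row by row and from left to right.

- If $j<i$, then (1) and the earlier entry $(j,i)$ give $m_{ij}=m_{ji}\le s_{ji}=s_{ij}=r_{ij}$.
- If $j=i$, then $m_{ii}=r_{ii}=0\le s_{ii}$.
- If $j>i$, then (3) carries the inequalities over from the earlier entries $(i,p)$, since $v_{jp}\ge0$.

Hence every term of the score has non-negative expectation. Keeping only the pair $(2,3)$ and applying (3) and (1) twice, we obtain

$$\mathbb E[\operatorname{comp}(\Sigma,A)]\;\ge\; r_{23}-m_{23}=v_{31}(s_{12}-m_{12})=v_{31}v_{21}s_{11}=\mathbb E[Y], \tag{4}$$

where $Y=(\Gamma_{31}\Gamma_{21}\Sigma_{\mathbf N,11})^2$. So far, we have used only parts 1 and 2 of Assumption 2.3. Parts 2 and 3 give $\mathbb E[Y]>0$, with or without finite moments. This proves the theorem when the moments are finite.

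*Removing the moment condition.* Every centered distribution $\mu\ne\delta_0$ is a mixture of centered distributions on at most two points. Indeed, with $\kappa=\int_{b>0}b\,\mu(db)=-\int_{a<0}a\,\mu(da)>0$, cancelling $b-a$ and integrating shows that

$$\mu=\mu(\{0\})\,\delta_0+\iint_{a<0<b}\frac{b\,\delta_a-a\,\delta_b}{b-a}\cdot\frac{b-a}{\kappa}\,\mu(da)\,\mu(db).$$

Decompose the distribution of each causal coefficient in this way, and that of $\Sigma_{\mathbf N}$ into point masses. By independence, the distribution of $(\Gamma,\Sigma_{\mathbf N})$ is then a mixture of finitely supported distributions satisfying parts 1 and 2. For each of them, (4) reads

$$\mathbb E[C^+]\ge\mathbb E[C^-]+\mathbb E[Y],$$

where $C^+,C^-\ge0$ are the positive and negative parts of the score. All three integrands are non-negative, so the inequality passes to the mixture by Tonelli's theorem. If the expected score is defined, then $\mathbb E[C^+]$ and $\mathbb E[C^-]$ are not both infinite, and the inequality forces $\mathbb E[C^-]<\infty$. Subtracting this term gives $\mathbb E[\operatorname{comp}(\Sigma,A)]\ge\mathbb E[Y]>0$. $\square$
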